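# A short convergence proof for the patch approximation algorithm in multiobjective mixed-integer convex optimization

Claude

*Autonomous unpublished manuscript*

In this article we give an elementary, self-contained proof of the convergence results for the patch approximation algorithm of Lammel, Küfer and Süss. For $d\ge2$ criteria and finitely many convex patches with bounded Pareto fronts, one packing argument shows that the approximation error after $n$ iterations is $O(n^{-2/(d-1)})$. No smoothness is needed. This gives the original convergence theorem and the original bound of order $n^{-1/(d-1)}$. It also gives the original bound for smooth patches, with its explicit constant, if $d\ge3$, or if $d=2$ and there are at most 36 patches. For $d=2$ and $q>36$ patches we prove that bound with an extra factor $q/36$. An example shows that a factor of order $q$ is necessary.

## 1 Introduction

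We consider multiobjective mixed-integer convex (MOMIC) problems

$$\min f(x)=(f_1(x),\dots,f_d(x))\quad\text{s.t. } x\in\mathcal X_C\times\mathcal X_I,$$

with $d\ge2$ convex objectives, a convex set $\mathcal X_C$ and a finite set $\mathcal X_I$ of integer assignments. Each assignment defines a continuous convex problem, called a patch problem. The algorithm of Lammel et al. (2023) keeps an inner and an outer polyhedron for every patch. In each iteration it solves a weighted sum problem where the gap between them is largest.

The main result of Lammel et al. (2023) has three parts. The gap tends to zero (Theorem 4.1), it is $O(n^{-1/(d-1)})$ (Theorem 4.2), and it is $O(n^{-2/(d-1)})$ for patches with twice continuously differentiable boundary (Theorem 4.3). Both rates come with explicit constants. All three parts rest on results for a single patch from the thesis of Lammel (2023). Lammel and Küfer (2023) derive such single-patch rates by extending results on convex compact sets, and reach the optimal order under regularity assumptions.

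The adaptive approximation of convex compact sets was studied by Kamenev (1993, 1996, 1999); see also Chapter 8 of Lotov et al. (2004). In the plane, quadratic convergence of Sandwiching without smoothness is classical, see Rote (1992).

The exponent $2/(d-1)$ can be obtained for nonsmooth sets by shifting boundary points along their normals and packing the shifted points. This idea goes back to Dudley (1974) and Bronshtein and Ivanov (1975). It is used for adaptive methods in Lotov et al. (2004), and for outer approximation in vector optimization by Ararat et al. (2023) and Alshahrani (2026). Our Lemma 3.1 is a version of this known step. It is closest to Lemmas 7 and 8 of Alshahrani (2026), and its change of variables is that of Minty (1962).

The algorithms of Ararat et al. and Alshahrani project the worst outer vertex onto the true set, so the new point lies where the error is attained. In Sandwiching, the error is measured between two polyhedra, and the new point may lie far from the worst vertex. Their arguments therefore do not apply as they stand.

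In this article, we deal with this by choosing which point to pack. As is usual for two-sided methods, we split the gap into an inner and an outer part. If the inner part is large, we pack the new Pareto point. Otherwise we pack a point of the *old inner facet*. Each case takes two linear inequalities, and all three theorems follow from the resulting count. The count needs no truncation to a compact body, no theory of Hausdorff sequences and no estimate of cap volumes or curvature.

One case of the original statement has to be corrected. With $n$ the total number of iterations, Theorem 4.3 of Lammel et al. (2023) fails for two criteria and sufficiently many patches (section 5). Throughout, statements and numbers refer to the preprint of February 28, 2023. We have not compared them with the journal version.

## 2 The Sandwich approximation and its refinement

### 2.1 Inner and outer approximations

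Let $e=(1,\dots,1)^T$, let $\Delta=\{w\in\mathbb R^d: w\ge0,\ e^Tw=1\}$, and let $\|\cdot\|$ be the Euclidean norm.

We start after the preprocessing of the algorithm, in which the decision maker's restrictions are added and fully dominated patches are discarded. Let $Y_1,\dots,Y_q\subset\mathbb R^d$ be the sets of feasible objective vectors of the remaining patches. Counting the discarded patches too would only enlarge our upper bounds.

**Standing assumptions.** The weighted sum problems are solved exactly and return Pareto points of their patch. The Pareto front of patch $p$ lies in a ball of radius $R_p>0$.

Boundedness is implicit in the original algorithm, which uses the ideal points of the patches and an upper bound on the front (Algorithm 1 and Definition 3.8 of Lammel et al. (2023)).

Let $Z_p^n$ be the finite set of Pareto points of patch $p$ known after $n$ iterations. The inner approximation of the patch is

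$$I_p^n=\operatorname{conv}Z_p^n+\mathbb R^d_\ge .$$

The outer approximation $O_p^n$ is a polyhedron. Initially, every objective and the equally weighted sum are minimized, and $O_p^0$ is the intersection of the resulting supporting half-spaces. In particular, $O_p^0$ is bounded below in every coordinate.

The approximations $\mathbf I^n$ and $\mathbf O^n$ of the MOMIC front are the sets of nondominated points of $\bigcup_pI_p^n$ and $\bigcup_pO_p^n$.

### 2.2 The approximation error

The epsilon indicator $\delta^\epsilon(I,O)$ is the least $t\ge0$ such that every $y\in O$ admits a $z\in I$ with $z\le y+te$. We write

$$\delta_n=\max_p\ \delta^\epsilon(I_p^n,O_p^n).$$

The following observation is also Lemma 2.1 of Lammel et al. (2023). We prove it directly.

**Lemma 2.1.** *We have $\delta^\epsilon(\mathbf I^n,\mathbf O^n)\le\delta_n$.*

*Proof.* Let $y\in\mathbf O^n$. The set $\{z\in\bigcup_pI_p^n: z\le y+\delta_ne\}$ is nonempty and compact. A minimizer of $e^Tz$ on this set is nondominated in $\bigcup_pI_p^n$, so it belongs to $\mathbf I^n$. □

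The inner facet normals of $I_p^n$ are nonnegative, and we scale them to lie in $\Delta$. A point $y+te$ then satisfies the facet inequality $w^Tz\ge b$ exactly when $t\ge b-w^Ty$. Hence the error of a patch, if positive, is the maximum of $b-w^Ty$ over the facets of $I_p^n$ and the points $y\in O_p^n$. This maximum is finite and attained, because $O_p^n\subset O_p^0$ is a polyhedron that is bounded below.

### 2.3 The refinement scheme

We restate the main loop of Algorithm 4 of Lammel et al. (2023), with the stopping tolerance set to zero.

**Algorithm 1** (iteration $n=0,1,\dots$, performed if $\delta_n>0$)

1. Choose a patch $p$, a point $y_n\in O_p^n$ and a facet of $I_p^n$ at which $\delta_n$ is attained. Let $w_n\in\Delta$ be the normal of the facet. Thus $y_n+\delta_ne$ lies in $I_p^n$ and minimizes $w_n^Tz$ over it.
2. Compute a Pareto point $z_n$ that minimizes $w_n^Tz$ over $Y_p$.
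3. Add $z_n$ to $Z_p^n$, and intersect $O_p^n$ with $\{y: w_n^Ty\ge w_n^Tz_n\}$.
4. Possibly intersect the outer approximations with finitely many further half-spaces.

Step 4 covers the treatment of dominated parts, and such cuts are also allowed before the first iteration. Indeed, the fake Pareto points and the auxiliary cone points of the original algorithm already lie in $I_p^n$, so only their half-spaces have an effect. Our proof holds for arbitrary half-spaces in this step.

If $\delta_n=0$, we keep all sets fixed from then on. Inner approximations only grow and outer approximations only shrink, so

$$\infty>\delta_0\ge\delta_1\ge\delta_2\ge\cdots. \tag{2.1}$$

## 3 Counting the iterations spent on one patch

We first bound the size of a family of points and weights that satisfies a separation inequality. Then we sort the iterations on a patch into $2^d$ such families.

### 3.1 Packing points together with their weights

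**Lemma 3.1.** *Let $R,\eta>0$. Let $x_1,\dots,x_N\in\mathbb R^d$ lie in a ball of radius $R$, and let $w_1,\dots,w_N\in\Delta$ satisfy*

$$(w_j-w_i)^T(x_i-x_j)\ge\eta/2\qquad\text{for all } i<j.$$

*Then $N\le\big(1+\sqrt{8R/\eta}\,\big)^{d-1}$.*

*Proof.* Translate the points so that the ball is centred at $0$. Let $P$ be the orthogonal projection onto the hyperplane $e^\perp$, and put $u_i=P(x_i-Rw_i)$. Then $\|u_i\|\le2R$. Since $w_j-w_i\in e^\perp$ and $\|a+b\|^2\ge4a^Tb$, for $i<j$ we have

$$\|u_i-u_j\|^2=\|P(x_i-x_j)+R(w_j-w_i)\|^2\ge4R\,(w_j-w_i)^T(x_i-x_j)\ge2R\eta .$$

So the open balls in $e^\perp$ of radius $s=\sqrt{R\eta/2}$ around the $u_i$ are disjoint. They lie in a ball of radius $2R+s$. Comparing $(d-1)$-dimensional volumes gives $N\le(1+2R/s)^{d-1}$. □

### 3.2 Sorting the iterations

**Lemma 3.2.** *Let $\eta>0$. Patch $p$ is refined in at most $2^d\big(1+\sqrt{8R_p/\eta}\,\big)^{d-1}$ iterations $j$ with $\delta_j\ge\eta$.*

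*Proof.* For each such iteration write

$$y_j+\delta_je=v_j+\mu_j,\qquad v_j\in\operatorname{conv}Z_p^j,\quad\mu_j\ge0 .$$

This point minimizes $w_j^Tz$ over $I_p^j$. Hence $w_j^T\mu_j=0$, and $v_j$ is a minimizer too. If $i<j$ are two such iterations, then $z_i$ and $v_i$ belong to $I_p^j$, so

$$w_j^Tz_i\ge w_j^Tv_j\qquad\text{and}\qquad w_j^Tv_i\ge w_j^Tv_j. \tag{3.1}$$

Let $g_j=w_j^T(v_j-z_j)$, the amount by which the new point lies below the chosen facet.

*The iterations with $g_j\ge\eta/2$ form one class.* For $i<j$ in this class, (3.1) and the optimality of $z_i$ give

$$(w_j-w_i)^T(z_i-z_j)=w_j^T(z_i-z_j)+w_i^T(z_j-z_i)\ge g_j+0\ge\eta/2 .$$

*The other iterations are sorted into $2^d-1$ classes by the support of $w_j$.* Let $i<j$ be in the same class. The vector $\mu_j$ vanishes on the support of $w_j$, so $w_i^T\mu_j=0$. Moreover, $y_j$ lies in the half-space added in step 3 of iteration $i$. Therefore

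$$w_i^Tv_j=w_i^Ty_j+\delta_j\ge w_i^Tz_i+\eta=w_i^Tv_i+\eta-g_i .$$

Together with (3.1), this gives

$$(w_j-w_i)^T(v_i-v_j)=w_j^T(v_i-v_j)+w_i^T(v_j-v_i)\ge0+\eta-g_i>\eta/2 .$$

All points $z_j$ and $v_j$ lie in the ball of radius $R_p$ that contains the front. So Lemma 3.1 applies to each of the $2^d$ classes, with the points $z_j$ in the first class and the points $v_j$ in the others. □

## 4 Convergence and convergence rates

Theorems 4.1 to 4.3 correspond to the theorems with the same numbers in Lammel et al. (2023). We abbreviate $k=(d-1)/2$.

**Theorem 4.1.** *Under the standing assumptions, $\delta^\epsilon(\mathbf I^n,\mathbf O^n)\to0$. More precisely,*

$$\limsup_{n\to\infty}\ n^{2/(d-1)}\,\delta^\epsilon(\mathbf I^n,\mathbf O^n)\le\Big(2^d\sum_{p=1}^q(8R_p)^k\Big)^{1/k}. \tag{4.1}$$

*Proof.* Suppose $\delta_n>0$. By (2.1), all iterations $j<n$ have $\delta_j\ge\delta_n$. Apply Lemma 3.2 with $\eta=\delta_n$, sum over the patches and multiply by $\delta_n^k$. This yields

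$$n\,\delta_n^k\le2^d\sum_{p=1}^q\big(\sqrt{\delta_n}+\sqrt{8R_p}\,\big)^{d-1},$$

which also holds if $\delta_n=0$. The right side is bounded by (2.1), so $\delta_n\to0$. The right side therefore tends to $2^d\sum_p(8R_p)^k$, and Lemma 2.1 gives (4.1). □

It remains to compare (4.1) with the two original bounds. The first of them holds whatever its constants are.

**Theorem 4.2.** *Under the standing assumptions, let $c_{1,1},\dots,c_{1,q}$ be any positive numbers, for instance those in Theorem 4.2 of Lammel et al. (2023). Then for all sufficiently large $n$,*

$$\delta^\epsilon(\mathbf I^n,\mathbf O^n)\le\sum_{p=1}^q\big(c_{1,p}\,n^{1/(d-1)}\big)^{-1}.$$

*Proof.* By (4.1), $n^{1/(d-1)}\delta^\epsilon(\mathbf I^n,\mathbf O^n)\to0$. □

The second bound needs some notation. Lammel et al. (2023) treat the front of patch $p$ as a convex compact set and use the inradius of its initial inner approximation. So that this radius is positive and finite, we read their statement as follows.

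The set $C_p$ is any convex body that contains the front. The number $r_p>0$ is the inradius of the initial inner approximation, taken inside $C_p$, for example of $\operatorname{conv}Z_p^0$ or of $I_p^0\cap C_p$. We only use that $C_p$ contains a ball of radius $r_p$. We now take $R_p$ to be the circumradius of $C_p$. As is customary, $\sigma(C_p)$ is the surface area and $\rho_{\min}(C_p)$ is the least principal radius of curvature of the boundary. The volume of the unit ball in $\mathbb R^{d-1}$ is $\pi_{d-1}$.

**Theorem 4.3.** *In addition to the standing assumptions, let every $C_p$ have a twice continuously differentiable boundary, and put*

$$c_{2,p}=\left(\frac{d-1}{d+1}\,\frac{\pi_{d-1}}{d}\Big(\frac{r_p}{\sqrt d\,R_p}\Big)^{d}\frac1{\sigma(C_p)}\right)^{2/(d-1)}\frac{\rho_{\min}(C_p)}8 .$$

*Suppose that $d\ge3$, or that $d=2$ and $q\le36$. Then for every $\epsilon>0$ and all sufficiently large $n$,*

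$$\delta^\epsilon(\mathbf I^n,\mathbf O^n)\le(1+\epsilon)\sum_{p=1}^q\big(c_{2,p}\,n^{2/(d-1)}\big)^{-1}. \tag{4.2}$$

*If $d=2$ and $q>36$, the same holds with the right side multiplied by $q/36$.*

*Proof.* At a point where $C_p$ touches its circumscribed sphere, all principal curvatures are at least $1/R_p$. Thus $\rho_{\min}(C_p)\le R_p$. The orthogonal projection of the boundary of $C_p$ to a hyperplane covers an open ball of radius $r_p$ twice. Thus $\sigma(C_p)\ge2\pi_{d-1}r_p^{d-1}$.

We also have $r_p\le R_p$ and $d^{1+d/2}\ge2^d$. The latter is clear for $d\ge4$ and is checked directly for $d=2,3$. Inserting these four inequalities gives

$$c_{2,p}^{-k}\ \ge\ \frac{2(d+1)}{d-1}\,d^{1+d/2}\,\frac{R_p^d}{r_p}\Big(\frac8{R_p}\Big)^k\ \ge\ \frac{2(d+1)}{d-1}\,2^d\,(8R_p)^k .$$

So the right side of (4.1) is at most

$$\Big(\frac{d-1}{2(d+1)}\sum_{p=1}^qc_{2,p}^{-k}\Big)^{1/k}.$$

If $d\ge3$, then $k\ge1$ and this is at most $\sum_pc_{2,p}^{-1}$. If $d=2$, it equals $\frac1{36}\big(\sum_pc_{2,p}^{-1/2}\big)^2$, which is at most $\frac q{36}\sum_pc_{2,p}^{-1}$ by the Cauchy–Schwarz inequality. □

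If $n$ is read as the average number of iterations per patch, no exception is needed. For $d=2$, running $qn$ iterations divides the bound by $q^2$, which absorbs the factor $q/36$.

## 5 A bicriteria example with many patches

We show that the extra factor in Theorem 4.3 has the right order in $q$. Consider, without restrictions by the decision maker,

$$\min\ (x_1+4x_3,\ x_2-4x_3)\quad\text{s.t. } x_1^2+x_2^2\le1,\quad x_3\in\{1,\dots,q\}.$$

Let $C_p$ be the unit disc with centre $m_p=(4p,-4p)$. The front of patch $p$ is the quarter circle in the square $Q_p=m_p+[-1,0]^2$. The initial points are its two ends and its midpoint. The patches are translates of each other, so all $c_{2,p}$ equal one number $c>0$ that does not depend on $q$.

**Lemma 5.1.** *For this problem, $\liminf_{n\to\infty}n^2\,\delta^\epsilon(\mathbf I^n,\mathbf O^n)\ge q^2/(4\sqrt2)$.*

*Proof.* For $p'\ne p$, both approximations of patch $p'$ lie in $m_{p'}-e+\mathbb R^2_\ge$. Every point of this set exceeds every point of $Q_p$ by at least $3$ in one coordinate. So no point of $Q_p$ is dominated by another patch, and the original algorithm discards no patch and adds no fake points.

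After $n$ iterations, some patch $p$ has at most $3+n/q$ points. Two neighbouring points then span an arc of angle $2\theta\ge\pi/(4+2n/q)$. Their tangents meet in a vertex $y\in Q_p$ of $O_p^n$. This vertex is nondominated in $O_p^n$, and hence belongs to $\mathbf O^n$.

The line through the two points separates $y$ from $I_p^n$. Its distance from $y$ is $1/\cos\theta-\cos\theta\ge\sin^2\theta$. So $y+te\in I_p^n$ requires $t\ge\sin^2\theta/\sqrt2$, while reaching another inner approximation requires $t\ge3$. Using $\sin\theta\ge2\theta/\pi$, we obtain

$$\delta^\epsilon(\mathbf I^n,\mathbf O^n)\ge\frac1{\sqrt2\,(4+2n/q)^2}.\qquad\square$$

If (4.2) held for every $\epsilon>0$, the lower limit in Lemma 5.1 would be at most $q/c$. This is false as soon as $q>4\sqrt2/c$, and any correcting factor must be at least $cq/(4\sqrt2)$. We do not claim that the threshold 36 is sharp.

## 6 Conclusion

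We showed that the iterations on a patch with error at least $\eta$ fall into $2^d$ classes, each of which is bounded by one comparison of volumes. For bounded patch fronts and exactly solved weighted sum problems, this gives convergence at the rate $n^{-2/(d-1)}$ without any smoothness. The explicit bounds of Lammel et al. (2023) follow, except that the smooth bound for two criteria needs a factor proportional to the number of patches when that number is large.

## References

Alshahrani, M. (2026). Convergence rates for $\ell_p$ norm minimization in convex vector optimization. Preprint, arXiv:2605.14324.

Ararat, Ç., Ulus, F., and Umer, M. (2023). Convergence analysis of a norm minimization-based convex vector optimization algorithm. Preprint, arXiv:2302.08723.

Bronshtein, E. M. and Ivanov, L. D. (1975). The approximation of convex sets by polyhedra. *Siberian Mathematical Journal*, 16:852–853.

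Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10:227–236.

Kamenev, G. K. (1993). The efficiency of Hausdorff algorithms for approximating convex bodies by polytopes. *Computational Mathematics and Mathematical Physics*, 33(5):709–716.

Kamenev, G. K. (1996). An algorithm for approximating polyhedra. *Zhurnal Vychislitel'noi Matematiki i Matematicheskoi Fiziki*, 36(4):134–147.

Kamenev, G. K. (1999). Efficient algorithms for approximation of nonsmooth convex bodies. *Computational Mathematics and Mathematical Physics*, 39(3):423–427.

Lammel, I. (2023). *Approximation of Pareto Surfaces in Multi-Criteria Optimization*. PhD thesis, RPTU Kaiserslautern.

Lammel, I. and Küfer, K.-H. (2023). The convergence rate of the Sandwiching algorithm for convex bounded multiobjective optimization. Preprint at `https://optimization-online.org/?p=25012`.

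Lammel, I., Küfer, K.-H., and Süss, P. (2023). An approximation algorithm for multi-objective mixed-integer convex optimization. Preprint at `https://optimization-online.org/?p=22340`. Journal version: *Mathematical Methods of Operations Research* (2024), doi:10.1007/s00186-024-00870-3.

Lotov, A. V., Bushenkov, V. A., and Kamenev, G. K. (2004). *Interactive Decision Maps: Approximation and Visualization of Pareto Frontier*. Kluwer.

Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29:341–346.

Rote, G. (1992). The convergence rate of the sandwich algorithm for approximating convex functions. *Computing*, 48:337–361.
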